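# A Short Proof of the Generalization Bounds for Kernel Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Kernel Bilevel Optimization* (KBO), an outer objective is evaluated at the solution of a regularized learning problem in a reproducing kernel Hilbert space. El Khoury, Pauwels, Vaiter and Arbel proved that, with $n$ inner and $m$ outer samples, the plug-in estimators of the value function and of its gradient converge uniformly on compact sets at the rate $1/\sqrt m+1/\sqrt n$. Their proof rests on entropy bounds for degenerate $U$-processes. We give a short, self-contained proof under the same assumptions, with explicit constants. It combines one *deterministic stability estimate* with one *contraction argument*, and needs no $U$-processes, chaining, covering numbers or concentration inequalities.

## 1 Introduction

Hyperparameter selection and instrumental variable regression both tune a parameter through the solution of a second learning problem. When that solution is a prediction function, it is natural to pose the inner problem in a function space [2]. El Khoury et al. [1] studied the case of a *Reproducing Kernel Hilbert Space* (RKHS) $\mathcal H$, with a parameter in a closed set $\mathcal C\subset\mathbb R^d$:

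$$
\min_{\omega\in\mathcal C}\ \mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega=\arg\min_{h\in\mathcal H}L_{in}(\omega,h).\tag{KBO}
$$

Their main result [1, Theorem 4.1] bounds the expected uniform error of the plug-in estimators of $\mathcal F$ and $\nabla\mathcal F$. The proof reduces these errors to six terms, four of which are norms of infinite-dimensional averages. Those four are squared, rewritten as degenerate $U$-processes, and controlled through packing numbers and Sherman's maximal inequality [3]. This takes some twenty auxiliary statements. Later work [4, 5] concerns squared losses and other estimators, and we know of no other proof of the theorem.

**Contributions.** We reprove the theorem in full, using two simplifications. First, we treat $(\omega,h)$ as a *single variable* and compare the tangent vectors of the population and empirical solution maps. This leaves one error term per level. Second, we write that term as the supremum of a *single real-valued empirical process*, which a contraction argument reduces to a second-moment computation. We use no result of [1], and we prove the probabilistic inequality that we need. The underlying techniques are known, above all Maurer's contraction argument [6], and are credited in Section 4.2.

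**Organization of the paper.** Section 2 gives the setting and Section 3 defines the estimators. Section 4 states the theorem and derives it from two propositions. The appendices contain all remaining proofs.

## 2 Kernel bilevel optimization

### 2.1 Problem formulation

Let $\mathcal H$ be the RKHS of a kernel $K$ on a Borel set $\mathcal X\subset\mathbb R^p$. Let $\mathbb P,\mathbb Q$ be probability distributions on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R^q$, and fix $\lambda>0$. We work in the Hilbert space $\mathcal E=\mathbb R^d\times\mathcal H$ and write

$$
\theta=(\omega,h),\qquad T_x\theta=(\omega,h(x))\in\mathbb R^{d+1},\qquad \mathcal W=\{0\}\times\mathcal H .
$$

Two losses $\ell_{in},\ell_{out}:\mathbb R^d\times\mathbb R\times\mathbb R^q\to\mathbb R$ define the risks

$$
R_{in}(\theta)=\mathbb E_{\mathbb P}[\ell_{in}(T_x\theta,y)],\qquad R_{out}(\theta)=\mathbb E_{\mathbb Q}[\ell_{out}(T_x\theta,y)].
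$$

The objectives are $L_{out}=R_{out}$ and $L_{in}(\theta)=R_{in}(\theta)+\frac\lambda2\|h\|_{\mathcal H}^2$. The symbol $\circ$ stands for either $in$ or $out$. We write $D^k$ for the $k$-th derivative, taken in $\theta$ for risks and in $(\omega,v)$ for losses $\ell_\circ(\omega,v,y)$. It is a $k$-linear form, measured in operator norm, and $D^0$ is the function itself.

**Assumptions.** The following are the hypotheses of [1]. They are in force throughout.

- **(A)** The kernel $K$ is measurable.
- **(B)** $\sup_x K(x,x)\le\kappa$ for some $\kappa>0$.
- **(C)** $\mathcal Y$ is compact.
- **(D)** Each loss is $C^3$ in $(\omega,v)$, and $D^k\ell_\circ$ is continuous in $(\omega,v,y)$ for $0\le k\le3$.
- **(E)** $\ell_{in}$ is convex in $v$.

**Constants.** Fix a nonempty compact set $\Omega\subset\mathbb R^d$. Its convex hull is compact and has the same diameter, so we may and do assume that $\Omega$ is convex. Set

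$$
B=\max_{\Omega\times\mathcal Y}|\partial_v\ell_{in}(\omega,0,y)|,\qquad
\Theta=\Omega\times\Big\{h:\|h\|_{\mathcal H}\le \tfrac{B\sqrt\kappa}{\lambda}\Big\},\qquad
\mathcal V=\Big[-\tfrac{B\kappa}{\lambda},\tfrac{B\kappa}{\lambda}\Big].
$$

Since $|h(x)|\le\sqrt\kappa\|h\|_{\mathcal H}$, we have $\|T_x\|\le\tau:=\max(1,\sqrt\kappa)$ and $T_x\Theta\subset\Omega\times\mathcal V$. Let $M>0$ bound $\|D^k\ell_\circ\|$ on the compact set $\Omega\times\mathcal V\times\mathcal Y$, for both losses and $0\le k\le3$. Finally, put

$$
A=\tau^3M,\qquad \rho=1+A/\lambda .
$$

None of these constants depends on $\mathbb P$ or $\mathbb Q$.

### 2.2 Implicit differentiation in an RKHS

The next proposition, proved in Appendix A, collects the calculus we need.

**Proposition 2.1 (Regularity).** *The following hold for arbitrary $\mathbb P$ and $\mathbb Q$.*

*(i) Each risk is $C^2$ on $\mathcal E$. For $k\le2$, the map $D^kR_\circ$ is bounded by $A$ and $A$-Lipschitz on $\Theta$, and for all $\theta\in\mathcal E$,*

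$$
D^kR_\circ(\theta)[u_1,\dots,u_k]=\mathbb E\big[D^k\ell_\circ(T_x\theta,y)[T_xu_1,\dots,T_xu_k]\big].\tag{1}
$$

*(ii) The minimizer $h^\star_\omega$ exists and is unique, and $\theta_\omega:=(\omega,h^\star_\omega)$ lies in $\Theta$ when $\omega\in\Omega$. For all $\theta=(\omega,h)\in\mathcal E$ and $w\in\mathcal W$,*

$$
D^2L_{in}(\theta)[w,w]\ge\lambda\|w\|^2,\qquad \lambda\|h-h^\star_\omega\|_{\mathcal H}\le\|\partial_hL_{in}(\theta)\|_{\mathcal H}.\tag{2}
$$

*(iii) The maps $\omega\mapsto\theta_\omega$ and $\mathcal F$ are $C^1$. At $\omega\in\Omega$, the derivative $t$ of $\theta_\omega$ along a unit vector $e\in\mathbb R^d$ lies in $(e,0)+\mathcal W$ and satisfies*

$$
D^2L_{in}(\theta_\omega)[t,w]=0\ \ \forall w\in\mathcal W,\qquad \|t\|\le\rho,\qquad \langle\nabla\mathcal F(\omega),e\rangle=DR_{out}(\theta_\omega)[t].\tag{3}
$$

## 3 Finite-sample approximation of (KBO)

Let $(x_i,y_i)_{i\le n}$ and $(\tilde x_j,\tilde y_j)_{j\le m}$ be i.i.d. samples from $\mathbb P$ and $\mathbb Q$. Replacing these distributions by the empirical ones defines $\widehat R_\circ$, $\widehat L_\circ$, $\hat\theta_\omega=(\omega,\hat h_\omega)$ and $\widehat{\mathcal F}(\omega)=\widehat R_{out}(\hat\theta_\omega)$. Proposition 2.1 applies to these objects *with the same constants*.

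The gradient estimator of [1] is

$$
\widehat{\nabla\mathcal F}(\omega)=\frac1m\sum_{j=1}^m\partial_\omega\ell_{out}(\omega,\hat h_\omega(\tilde x_j),\tilde y_j)+\frac1n\sum_{i=1}^n\partial^2_{\omega,v}\ell_{in}(\omega,\hat h_\omega(x_i),y_i)\,\hat a_\omega(x_i),\tag{4}
$$

where the *adjoint function* $\hat a_\omega$ minimizes, over $a\in\mathcal H$,

$$
\frac1{2n}\sum_{i=1}^n\partial_v^2\ell_{in}(\omega,\hat h_\omega(x_i),y_i)\,a(x_i)^2+\frac1m\sum_{j=1}^m\partial_v\ell_{out}(\omega,\hat h_\omega(\tilde x_j),\tilde y_j)\,a(\tilde x_j)+\frac\lambda2\|a\|_{\mathcal H}^2 .\tag{5}
$$

**Proposition 3.1.** *On $\Omega$, we have $\widehat{\nabla\mathcal F}=\nabla\widehat{\mathcal F}$.*

This identity is due to [1, Proposition 3.1], where it comes from the representer theorem and Gram matrix computations. Appendix B deduces it directly from (3).

## 4 Generalization bounds for (KBO)

### 4.1 Maximal inequalities for (KBO)

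**Theorem 4.1 (Maximal inequalities).** *Assume (A)–(E) and let $C_0=20A\sqrt d\,(2+\rho\operatorname{diam}\Omega)$. For all $m,n\ge1$,*

$$
\mathbb E\Big[\sup_{\omega\in\Omega}\big|\mathcal F(\omega)-\widehat{\mathcal F}(\omega)\big|\Big]\le C_0\Big(\frac1{\sqrt m}+\frac{\rho}{\sqrt n}\Big),
$$

$$
\mathbb E\Big[\sup_{\omega\in\Omega}\big\|\nabla\mathcal F(\omega)-\widehat{\nabla\mathcal F}(\omega)\big\|\Big]\le C_0\Big(\frac\rho{\sqrt m}+\frac{\rho^3}{\sqrt n}\Big).
$$

Both right-hand sides are at most $C(1/\sqrt m+1/\sqrt n)$ with $C=\rho^3C_0$. This constant depends only on $\Omega$, $d$, $\lambda$, $\kappa$ and the local bound $M$, so we recover [1, Theorem 4.1].

**Probabilistic bounds.** The following refinement is not needed for the theorem. It is proved in Appendix C.3.

**Corollary 4.2.** *Theorem 4.1 also holds with $C_0$ replaced by*

$$
C_1=A\sqrt d\,\Big(62+\sqrt{2\log(1+2\rho\operatorname{diam}\Omega)}\Big).
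$$

*Moreover, for any $\sigma>0$, on an event of probability at least $1-2\exp(-\sigma^2/2)$, the two suprema themselves satisfy these bounds with $C_1+A\sigma$ in place of $C_0$.*

**Role of $\lambda$.** The detailed bounds in [1, Theorem E.7] display $1/\lambda$ to the powers $(1,\frac54)$ in the $(m,n)$ terms for the value, and $(\frac54,\frac{13}4)$ for the gradient. Corollary 4.2 lowers these to $(0,1)$ and $(1,3)$, up to a factor $\sqrt{\log(1/\lambda)}$. This comparison holds the local bounds on the losses fixed. In both papers, those bounds may depend on $\lambda$ through $\mathcal V$.

### 4.2 Proof of Theorem 4.1

A single quantity measures the sampling error at each level:

$$
\delta_\circ(\theta)=\max_{0\le k\le2}\big\|D^k\widehat R_\circ(\theta)-D^kR_\circ(\theta)\big\| .
$$

**Step 1: point-wise stability.** Strong convexity controls the distance between the two inner solutions, and then the distance between their tangent vectors (Appendix C.1).

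**Proposition 4.3.** *Let $\omega\in\Omega$ and write $\delta_\circ=\delta_\circ(\theta_\omega)$. For every realization of the samples,*

$$
|\mathcal F(\omega)-\widehat{\mathcal F}(\omega)|\le\delta_{out}+\rho\,\delta_{in},\qquad
\|\nabla\mathcal F(\omega)-\nabla\widehat{\mathcal F}(\omega)\|\le\rho\,\delta_{out}+\rho^3\delta_{in}.
$$

**Step 2: one maximal inequality.** Tested against a direction $u\in\mathcal E$, each derivative in (1) is the mean of a Lipschitz function of the *finite-dimensional* vector $(T_x\theta,T_xu)$. Contraction replaces this function by a linear one, whose supremum over a ball is a norm (Appendix C.2).

**Proposition 4.4.** *If $\Gamma\subset\Theta$ is nonempty, compact and contained in a ball of radius $r$, then*

$$
\mathbb E\Big[\sup_{\Gamma}\delta_{in}\Big]\le20A(2+r)\sqrt{d/n},\qquad
\mathbb E\Big[\sup_{\Gamma}\delta_{out}\Big]\le20A(2+r)\sqrt{d/m}.
$$

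**Step 3: conclusion.** By (3), the map $\omega\mapsto\theta_\omega$ is $\rho$-Lipschitz on the convex set $\Omega$. Its image $\Gamma\subset\Theta$ is therefore compact and lies in a ball of radius $\rho\operatorname{diam}\Omega$. Take suprema and expectations in Proposition 4.3, then apply Propositions 4.4 and 3.1. This proves Theorem 4.1. ∎

**Discussion.** Testing against the unit ball of $\mathcal H$ is considered in [1, Section 4.2]. It is set aside there because the covering numbers of that ball would degrade the rate. Step 2 avoids this loss, since contraction sees only the radius of the ball.

**Relation to earlier work.** The probabilistic tool, Lemma C.1, combines classical symmetrization [12] with the Gaussian case of Maurer's vector-contraction inequality [6]. The replacement argument in its proof is Maurer's. It extends Meir and Zhang's proof [7] of the Ledoux–Talagrand contraction principle [8].

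Foster, Sekhari and Sridharan [9] used vector contraction to obtain dimension-free uniform convergence of gradients and Hessians of single-level risks. Stankewitz, Mücke and Rosasco [10] applied it to gradients in Hilbert spaces. Step 2 follows their idea, with all orders of differentiation packed into one scalar process.

Step 1 plays the role of [1, Proposition E.4] and begins in the same way. It is also close to the Lipschitz estimates for hypergradients of Ghadimi and Wang [11]. Our contribution is the reduction of the theorem to these two short arguments.

## 5 Conclusion and perspectives

**Summary.** The generalization bounds for (KBO) follow from two facts. The value function and its gradient are stable under $C^2$ perturbations of the risks, and the empirical risks converge in this sense at the parametric rate.

**Limitations and future work.** As in [1], the regularization is fixed and the losses are smooth. We do not claim that the powers of $\rho$ are optimal, and we do not address the regularization bias as $\lambda\to0$.

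# Appendices

**Roadmap.** Appendices A and B prove Propositions 2.1 and 3.1. Appendices C.1 and C.2 prove Propositions 4.3 and 4.4, which completes the proof of the theorem. Appendix C.3 serves only Corollary 4.2.

**Conventions.** The assumptions do not force $\mathcal H$ to be separable, so we bound each supremum by a measurable random variable. Expectations of suprema may thus be read as outer expectations, which are ordinary expectations whenever the supremum is measurable.

## A Regularity and Differentiability Results

*Proof of Proposition 2.1.*

**(i)** Every $h\in\mathcal H$ is a pointwise limit of finite combinations of kernel sections, so it is measurable by (A). For $z=(x,y)$, the function $\varphi_z(\theta)=\ell_\circ(T_x\theta,y)$ is $C^3$, with

$$
\|D^k\varphi_z(\theta)\|\le\tau^k\|D^k\ell_\circ(T_x\theta,y)\|,\qquad 0\le k\le3 .
$$

By (C) and (D), these norms are bounded on bounded subsets of $\mathcal E$, uniformly in $z$. On the convex set $\Theta$ they are at most $A$. Hence, uniformly in $z$:

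- for $k\le2$, the map $D^k\varphi_z$ is Lipschitz on bounded sets, and on $\Theta$ it is $A$-Lipschitz and bounded by $A$;
- for $k\le1$, we have $\|D^k\varphi_z(\theta+u)-D^k\varphi_z(\theta)-D^{k+1}\varphi_z(\theta)[u]\|=O(\|u\|^2)$ as $u\to0$.

Evaluate these forms at fixed unit vectors and integrate in $z$. The same inequalities then hold for the forms on the right of (1). The second property identifies those forms as the successive derivatives of $R_\circ$. The first gives their continuity and the stated bounds.

**(ii)** For $w=(0,a)$, formula (1) and Assumption (E) give

$$
D^2L_{in}(\theta)[w,w]=\mathbb E_{\mathbb P}\big[\partial_v^2\ell_{in}(T_x\theta,y)\,a(x)^2\big]+\lambda\|a\|_{\mathcal H}^2\ge\lambda\|w\|^2 .
$$

So $L_{in}(\omega,\cdot)$ is continuous and $\lambda$-strongly convex. It has a unique minimizer, which is the only zero of its gradient. Strong convexity gives

$$
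\lambda\|h-h^\star_\omega\|_{\mathcal H}^2\le\langle\partial_hL_{in}(\omega,h),h-h^\star_\omega\rangle_{\mathcal H},
$$

and (2) follows. Taking $h=0$ and using $\|\partial_hL_{in}(\omega,0)\|_{\mathcal H}\le B\sqrt\kappa$ shows that $\theta_\omega\in\Theta$ for $\omega\in\Omega$.

**(iii)** The map $\partial_hL_{in}$ is $C^1$, and $\partial_h^2L_{in}\succeq\lambda\,\mathrm{Id}$ is invertible. By the implicit function theorem, $\omega\mapsto\theta_\omega$ is $C^1$. Differentiating $DL_{in}(\theta_\omega)[w]=0$ and $\mathcal F(\omega)=R_{out}(\theta_\omega)$ gives the two identities in (3). Write $t=(e,0)+w$ with $w\in\mathcal W$. Then

$$
\lambda\|w\|^2\le D^2L_{in}(\theta_\omega)[w,w]=-D^2R_{in}(\theta_\omega)[(e,0),w]\le A\|w\|,
$$

so $\|t\|\le1+A/\lambda=\rho$. ∎

## B Gradient Estimators

*Proof of Proposition 3.1.* Put $\widehat G=D\widehat R_{out}(\hat\theta_\omega)$, $\widehat H=D^2\widehat L_{in}(\hat\theta_\omega)$ and $\hat w=(0,\hat a_\omega)$. By (1), the objective (5) equals $\frac12\widehat H[w,w]+\widehat G[w]$ at $w=(0,a)$. Its optimality condition says that the linear form $\widehat G+\widehat H[\hat w,\cdot]$ vanishes on $\mathcal W$.

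This form therefore takes the same value at $(e,0)$ and at the empirical tangent vector $\hat t\in(e,0)+\mathcal W$. At $(e,0)$, its value is $\langle\widehat{\nabla\mathcal F}(\omega),e\rangle$ by (4). At $\hat t$, its value is $\langle\nabla\widehat{\mathcal F}(\omega),e\rangle$ by (3), because $\widehat H[\hat w,\hat t]=0$. ∎

## C Generalization Properties

### C.1 Point-wise estimates

*Proof of Proposition 4.3.* Write $\theta=\theta_\omega$ and $\hat\theta=\hat\theta_\omega$. Both lie in $\Theta$.

**Control on the value function.** Apply (2) to the empirical problem and use $\partial_hL_{in}(\theta)=0$:

$$
\lambda\|\theta-\hat\theta\|\le\|\partial_h\widehat L_{in}(\theta)-\partial_hL_{in}(\theta)\|_{\mathcal H}\le\delta_{in}.
$$

Since $D^k\widehat R_\circ$ is $A$-Lipschitz on $\Theta$ and $A/\lambda=\rho-1$, it follows that

$$
\|D^kR_\circ(\theta)-D^k\widehat R_\circ(\hat\theta)\|\le\delta_\circ+(\rho-1)\delta_{in},\qquad k=0,1,2.\tag{6}
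$$

The case $k=0$, $\circ=out$ gives the first claim.

**Control on the gradient.** Fix a unit vector $e$, and let $t,\hat t$ be the tangent vectors in (3) for the two problems. Their difference $w=t-\hat t$ lies in $\mathcal W$. Put $H=D^2L_{in}(\theta)$ and $\widehat H=D^2\widehat L_{in}(\hat\theta)$. The regularizer cancels in $\widehat H-H$, so $\|\widehat H-H\|\le\rho\,\delta_{in}$ by (6). Since $H[t,w]=\widehat H[\hat t,w]=0$,

$$
\lambda\|w\|^2\le\widehat H[w,w]=(\widehat H-H)[t,w]\le\rho^2\delta_{in}\|w\| .
$$

Thus $A\|w\|\le(\rho-1)\rho^2\delta_{in}$. By (3) and (6),

$$
\begin{aligned}
\langle\nabla\mathcal F(\omega)-\nabla\widehat{\mathcal F}(\omega),e\rangle
&=\big(DR_{out}(\theta)-D\widehat R_{out}(\hat\theta)\big)[t]+D\widehat R_{out}(\hat\theta)[w]\\
&\le\rho\big(\delta_{out}+(\rho-1)\delta_{in}\big)+(\rho-1)\rho^2\delta_{in}\\
&=\rho\,\delta_{out}+(\rho^3-\rho)\,\delta_{in}.
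\end{aligned}
$$

Taking the supremum over $e$ gives the second claim. ∎

### C.2 Maximal inequalities

**Lemma C.1 (Symmetrization and contraction).** *Let $S$ be a nonempty subset of a ball of radius $r$ in a Hilbert space. Let $(f_s)_{s\in S}$ be uniformly bounded measurable functions such that every supremum $\sup_s\sum_{i\le k}\beta_if_s(z_i)$, with real $\beta_i$, is measurable in $(z_1,\dots,z_k)$. Suppose that for each $z$ there is a linear map $\Phi_z$ into $\mathbb R^N$ with $\|\Phi_z\|\le L$ and*

$$
|f_s(z)-f_{s'}(z)|\le\|\Phi_z(s-s')\|\qquad\text{for all }s,s'\in S.
$$

*Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be i.i.d., and let $\mathbb E'$ integrate over the $z_i'$. Then*

$$
\sup_s\frac1n\sum_{i=1}^n\big(f_s(z_i)-\mathbb Ef_s\big)\ \le\ Z:=\mathbb E'\sup_s\frac1n\sum_{i=1}^n\big(f_s(z_i)-f_s(z_i')\big),
\qquad \mathbb EZ\le Lr\sqrt{\frac{2\pi N}{n}} .
$$

*Proof.* **Symmetrization.** The first inequality is $\sup\mathbb E'\le\mathbb E'\sup$. Exchanging $z_i$ and $z_i'$ preserves the joint law. We may therefore multiply the terms in $Z$ by independent uniform signs $\varepsilon_i$ without changing $\mathbb EZ$. Splitting the supremum gives

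$$
\mathbb EZ\le\frac2n\,\mathbb E\sup_s\sum_i\varepsilon_if_s(z_i).\tag{7}
$$

**Replacing one term.** Let $g\sim\mathcal N(0,\frac\pi2I_N)$, so that $\mathbb E|\langle g,v\rangle|=\|v\|$ for all $v\in\mathbb R^N$. For any $z$ and any bounded $b:S\to\mathbb R$,

$$
\begin{aligned}
\mathbb E_\varepsilon\sup_s\big[b(s)+\varepsilon f_s(z)\big]
&=\tfrac12\sup_{s,s'}\big[b(s)+b(s')+f_s(z)-f_{s'}(z)\big]\\
&\le\tfrac12\,\mathbb E_g\sup_{s,s'}\big[b(s)+b(s')+|\langle g,\Phi_z(s-s')\rangle|\big]\\
&=\mathbb E_g\sup_s\big[b(s)+\langle g,\Phi_zs\rangle\big].
\end{aligned}
$$

In the last step, the absolute value can be dropped because $s$ and $s'$ play symmetric roles. The supremum then splits in two, and $-g$ has the same law as $g$.

**Conclusion.** Fix $z_1,\dots,z_n$ and take independent copies $g_i$ of $g$. Replace $\varepsilon_if_s(z_i)$ by $\langle g_i,\Phi_{z_i}s\rangle$ for $i=1,\dots,n$ in turn, each time conditioning on the other terms and letting $b$ be their sum. With $\zeta=\sum_i\Phi_{z_i}^*g_i$ and $s_0$ the center of the ball, we get

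$$
\mathbb E_\varepsilon\sup_s\sum_i\varepsilon_if_s(z_i)\le\mathbb E_g\sup_s\langle\zeta,s-s_0\rangle\le r\big(\mathbb E_g\|\zeta\|^2\big)^{1/2}\le rL\sqrt{\frac{\pi Nn}2}.
$$

Here we used that the summands of $\zeta$ are independent and centered. Substituting into (7) finishes the proof. ∎

*Proof of Proposition 4.4.* We treat $\ell=\ell_{in}$. The outer case is identical, with $m$ in place of $n$.

**A scalar process.** For $c\in\mathbb R^3$ and $\xi,\eta\in\mathbb R^{d+1}$, let

$$
\psi_y(c,\xi,\eta)=c_0\,\ell(\xi,y)+c_1\,D\ell(\xi,y)[\eta]+c_2\,D^2\ell(\xi,y)[\eta,\eta].
$$

Let $S=\{\|c\|_1\le1\}\times\Gamma\times\{\|u\|\le1\}\subset\mathbb R^3\times\mathcal E\times\mathcal E$. This set lies in a ball of radius $r+2$. For $s=(c,\theta,u)\in S$, define

$$
f_s(x,y)=\psi_y(c,T_x\theta,T_xu).
$$

Then $|f_s|\le M\tau^2\le A$. A symmetric bilinear form $H$ on a Hilbert space has norm $\sup_{\|u\|\le1}|H[u,u]|$. Hence, by (1),

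$$
\sup_{\Gamma}\delta_{in}=\sup_{s\in S}\frac1n\sum_{i=1}^n\big(f_s(x_i,y_i)-\mathbb E_{\mathbb P}f_s\big).
$$

**Lipschitz condition.** The arguments of $\psi_y$ stay in the convex set $\{\|c\|_1\le1\}\times(\Omega\times\mathcal V)\times\{\|\eta\|\le\tau\}$. There, its partial gradients in $c$, $\xi$ and $\eta$ have norms at most $\sqrt3M\tau^2$, $M\tau^2$ and $2M\tau^2$. So $\psi_y$ is $3M\tau^2$-Lipschitz on this set, and we may take

$$
\Phi_{(x,y)}(c,\theta,u)=3M\tau^2\,(c,T_x\theta,T_xu),\qquad L=3A,\qquad N=2d+5\le7d .
$$

**Measurability.** Given $x_1,\dots,x_k$ with Gram matrix $\mathbf K$, the evaluation map $U:a\mapsto(a(x_i))_{i\le k}$ satisfies $UU^*=\mathbf K$. As $u=(\nu,a)$ ranges over the unit ball of $\mathcal E$, the pair $(\nu,Ua)$ therefore ranges over the points $(\nu,\mathbf K^{1/2}\alpha)$ with $(\nu,\alpha)$ in the unit ball of $\mathbb R^{d+k}$. In these coordinates, $\sum_i\beta_if_s(x_i,y_i)$ is measurable in the data and continuous in $(c,\theta,\nu,\alpha)$. The latter ranges over a fixed compact set, so the supremum can be taken over a countable subset and is measurable.

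Lemma C.1 now gives

$$
\mathbb E\Big[\sup_\Gamma\delta_{in}\Big]\le3A(r+2)\sqrt{14\pi d/n}\le20A(r+2)\sqrt{d/n}.\qquad∎
$$

### C.3 Proof of Corollary 4.2

We use the bounded differences inequality [13]. It states that if a measurable function $Z$ of $n$ independent variables changes by at most $c$ when any one variable changes, then $\Pr(Z>\mathbb EZ+\epsilon)\le\exp(-2\epsilon^2/(nc^2))$ for all $\epsilon>0$.

By comparing volumes, a maximal $1/\rho$-separated subset of $\Omega$ has $J\le(1+2\rho\operatorname{diam}\Omega)^d$ points. Hence $\{\theta_\omega:\omega\in\Omega\}$ is a union of $J$ compact sets $\Gamma_j$, each contained in a ball of radius $1$. The proof of Proposition 4.4 provides variables $Z_j\ge\sup_{\Gamma_j}\delta_{in}$ with $\mathbb EZ_j\le60A\sqrt{d/n}$.

Since $|f_s|\le A$, changing one sample point changes $Z_j$ by at most $2A/n$. A union bound gives

$$
\Pr\Big(\max_jZ_j>\frac A{\sqrt n}\big(60\sqrt d+\sqrt{2\log J}+\sigma\big)\Big)\le J\exp\Big(-\tfrac12\big(\sqrt{2\log J}+\sigma\big)^2\Big)\le\exp(-\sigma^2/2).
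$$

Integrating over $\sigma>0$ and using $\sqrt{\pi/2}\le2\sqrt d$ yields $\mathbb E\max_jZ_j\le C_1/\sqrt n$. The same bounds hold at the outer level with $m$ in place of $n$. Both claims now follow from Propositions 4.3 and 3.1. ∎
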